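\documentclass[aps,pre,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ii}{\mathrm i}
\newcommand{\cS}{\mathcal S}
\newcommand{\cK}{\mathcal K}
\newcommand{\cE}{\mathcal E}
\newcommand{\cC}{\mathcal C}
\newcommand{\sG}{\mathsf G}

\begin{document}

\title{Single-Parameter Level Dynamics for Bounded Hamiltonians\\
with Structured Disorder under a Connectivity Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider $H=H_0+V$, where $H_0$ is any $N\times N$ real symmetric or complex
Hermitian matrix of bounded norm. The entries of $V$ are independent and centered,
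and are Gaussian or monotone Lipschitz images of Gaussians. Their variances are at
most $N^{-\epsilon}$ and have row sums of order one. We assume that the graph weighted
by $\E|H_{ij}|^2$ has spectral gap at least $N^{-c}$, that the variances are not nearly
bipartite, and that the self-consistent local density of states at the chosen energy is
bounded below at every site. No lattice structure and no mean-field bound on the
variances is required.

Fix a typical $H$ and add $xW$, where $W$ has independent centered entries with bounded
standardized moments and any variances obeying the same upper bounds. We prove that,
for $|x|\le N^{-1/2+c}$, the local parametric density correlators of every fixed order
agree up to $N^{-c}$ with those produced by a standard Gaussian perturbation. The
ensemble of $W$ enters only through one explicit rate and a deterministic shift of the
energy. We also prove that $H$ has GOE or GUE statistics at fixed energy. The exponent
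$c>0$ is small and depends on the correlator.
\end{abstract}

\maketitle

\section{Introduction}

When a parameter of a complex quantum system is varied, its levels move, and after a
rescaling the statistics of this motion look the same in very different
systems~\cite{SA}. If the perturbation is drawn from a standard Gaussian ensemble, the
joint density of the levels solves Dyson's Fokker--Planck equation~\cite{Dyson,NS}.
Physical perturbations, however, have a preferred basis. They couple some pairs of
states much more strongly than others, and their elements need not be Gaussian.

Shukla~\cite{Shukla} argued that this makes no difference. According to that work,
Dyson's equation holds for arbitrary variances and an arbitrary initial Hamiltonian
once the time is replaced by a single effective parameter, and for large $N$ it also
holds for entries with densities $e^{-Q}$, $Q$ a polynomial. Parametric correlators of
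order higher than two were left open. The derivation is formal, and the statement needs
hypotheses. Indeed, let $H_0$ be diagonal with distinct entries $h_i$, and let the
perturbation $xW$ have variances $x^2\tilde s_{ij}$. The mean displacement of the $i$th
level is $x^2\sum_{j\ne i}\tilde s_{ij}/(h_i-h_j)+o(x^2)$. This is proportional to
Dyson's drift for all $h$ only if the off-diagonal variances are equal.

In this paper we prove a single-parameter law which keeps a general $H_0$, general
patterns of variances and non-Gaussian entries. The law holds once disorder $V$ of order
one has acted on $H_0$, provided the mean squares $\E|H_{ij}|^2$ of $H=H_0+V$ form a
well-connected network and the energy lies in the bulk. The connections may come from
$H_0$, from $V$, or from both. Individual variances must be at most $N^{-\epsilon}$; the
full list of assumptions is in Sec.~\ref{sec:model}. The law covers parametric
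correlators of all orders and holds for a typical fixed $H$. Its effective parameter
differs from that of Ref.~\cite{Shukla}: it is an average of the variances, weighted by
the local density of states.

Earlier rigorous results fall into two groups. In the first, the variances are of order
$1/N$. Bulk universality is then known with general variances and a general
deterministic part~\cite{LSSY,AEK,EKS}, as are eigenvector thermalization~\cite{ETH} and
universality along a line $H+xA$~\cite{CES}. In the second, the disorder is far from
mean field but the geometry is prescribed. This group includes band matrices and block
models on lattices~\cite{XYYY,band}, a bounded number of coupled Wigner
blocks~\cite{SYY}, and Anderson models at weak disorder on tori~\cite{YY} and on random
regular graphs~\cite{OAIrrg}. For general Markov variance profiles, Liu and
Zou~\cite{LZ} treat the spectral edge. To our knowledge, these works do not cover a
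general $H_0$ together with sparse disorder, even for static statistics. On their own
geometries, the lattice results allow much smaller spectral gaps than we do, and
diagonal disorder is outside our assumptions.

Several ideas of the proof are borrowed. Following the resolvent along a characteristic,
also for non-Gaussian entries, goes back to von Soosten and Warzel~\cite{vSW}.
Controlling the kernels $|G_{ij}|^2$ and $G_{ij}G_{ji}$ as operators along that flow is
an idea of Ref.~\cite{OAIac}, which we know from the account of Yang and Yin~\cite{YY}.
Using eigenvector overlaps to exchange structured and invariant noise follows
Ref.~\cite{XYYY}. Relaxation to equilibrium is quoted from Ref.~\cite{LSY}. We add three
steps: a stability bound in terms of $\E|H_{ij}|^2$ (Lemma~\ref{lem:det}), an iteration
in two norms that stops errors from growing along the flow (Lemma~\ref{lem:iter}), and a
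subtraction of the unstable mode that closes the estimate of the overlaps
(Proposition~\ref{prop:eth}).

Section~\ref{sec:model} defines the ensembles and states the results. The resolvent is
calculated in Sec.~\ref{sec:res}, the overlaps in Sec.~\ref{sec:over} and the parametric
correlators in Sec.~\ref{sec:corr}. Section~\ref{sec:eq} treats the equilibrium case.
The conclusion is followed by an appendix with four auxiliary facts.

\section{Generalized Gaussian and Polynomial Cases}
\label{sec:model}

The Hamiltonians below are all real symmetric ($\beta=1$) or all complex Hermitian
($\beta=2$). Fix $0<\epsilon\le1/5$, $K\ge2$ and constants $K_3,K_4,\dots$. A
\emph{profile} is a symmetric matrix $S=(s_{ij})$ with
\begin{equation}
0\le s_{ij}\le N^{-\epsilon},\qquad \sum_j s_{ij}\le K .
\end{equation}
A random matrix with profile $S$ is a sum $\sum_\nu\xi_\nu B_\nu$. The $\xi_\nu$ are
independent real variables with mean $0$, variance $1$ and $\E|\xi_\nu|^k\le K_k$. The
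$B_\nu$ run over $\sqrt{s_{ii}}\,e_ie_i^*$, over
$\sqrt{s_{ij}/\beta}\,(e_ie_j^*+e_je_i^*)$ for $i<j$ and, if $\beta=2$, also over
$\ii\sqrt{s_{ij}/2}\,(e_ie_j^*-e_je_i^*)$ for $i<j$.

The standard Gaussian matrix $Z$ has Gaussian $\xi_\nu$, off-diagonal variances $1/N$
and diagonal variances $2/(\beta N)$. For any fixed $H$, the density $P$ of the
eigenvalues of $H+\sqrt s\,Z$ solves Dyson's equation
\begin{equation}\label{dyson}
\frac{\partial P}{\partial s}=\frac1{\beta N}\sum_i\frac{\partial}{\partial\lambda_i}
\Big[\frac{\partial}{\partial\lambda_i}-\sum_{j\ne i}\frac{\beta}{\lambda_i-\lambda_j}\Big]P .
\end{equation}

Let $V,W,Z$ be independent, where $V$ has profile $S$ and $W$ has profile $\tilde S$.
Nothing more is assumed about $W$. Let $H=H_0+V$ with $H_0$ deterministic, and let $E$ be
an energy. We assume the following.
\begin{enumerate}
\item[(a)] $\|H_0\|\le K$, $|E|\le K$ and $\sum_js_{ij}\ge1/K$ for all $i$. Each
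$\xi_\nu$ of $V$ is distributed as a nondecreasing $K$-Lipschitz function of a standard
normal variable.
\item[(b)] (Bulk.) There is $m\in\mathbb C^N$ with $\im m_i\ge1/K$ for all $i$, such that
\begin{equation}\label{mde}
m_i=M_{ii},\qquad M=\big(H_0-E-\diag(Sm)\big)^{-1}.
\end{equation}
\item[(c)] (Connectivity.) For some $\gamma\in(0,1]$ and all $h\in\mathbb R^N$,
\begin{equation}\label{gap}
\sum_{i,j}\big(|(H_0)_{ij}|^2+s_{ij}\big)(h_i-h_j)^2\ge\gamma\min_{a\in\mathbb R}\sum_i(h_i-a)^2,
\qquad
\sum_{i,j}s_{ij}(h_i+h_j)^2\ge\gamma\sum_ih_i^2 .
\end{equation}
\end{enumerate}
Assumption (a) allows Gaussian entries. It also allows standardized entries with density
proportional to $e^{-Q}$ for a fixed even polynomial $Q$ with positive leading
coefficient (Appendix, item 1).

Write $a\cdot b=\sum_ia_ib_i$ and put
\begin{equation}
v=\im m,\qquad \rho=\frac{\sum_iv_i}{\pi N},\qquad p=\frac{v}{\sum_iv_i},\qquad
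m^\circ=m-p\sum_im_i .
\end{equation}
Thus $\rho$ is the self-consistent density of states, $p$ is its distribution over the
sites, and $m^\circ$ is real. The rate and the shift of a profile are
\begin{equation}\label{phi}
\phi(\tilde S)=N\sum_{i,j}p_i\,\tilde s_{ij}\,p_j,\qquad b(\tilde S)=p\cdot\tilde Sm^\circ .
\end{equation}
Fix $n\ge1$ and real $f_1,\dots,f_n\in C_c^\infty(\mathbb R)$. The density correlator of
order $n$ is the average of
\begin{equation}
\cC\big((H^\alpha)_\alpha\big)=\prod_{\alpha=1}^n\Tr f_\alpha\big(N\rho(H^\alpha-E)\big).
\end{equation}
In both theorems, $c$ and $N_0$ depend only on $\epsilon$, $K$, $(K_k)$ and
$f_1,\dots,f_n$.

\begin{theorem}\label{thm:dyn}
There are $c>0$ and $N_0$ with the following property. Let $N\ge N_0$, let (a)--(c) hold
with $\gamma\ge N^{-c}$, and let $|x_1|,\dots,|x_n|\le N^{-1/2+c}$. Then, with
$\phi=\phi(\tilde S)$ and $b=b(\tilde S)$,
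\begin{equation}
\E_V\Big|\,\E_W\,\cC\big((H+x_\alpha W)_\alpha\big)
-\E_Z\,\cC\big((H+x_\alpha\sqrt\phi\,Z-b\,x_\alpha^2)_\alpha\big)\Big|\le N^{-c}.
\end{equation}
\end{theorem}

So, for typical fixed $H$, the levels of $H+xW$ near $E$ are described by
Eq.~\eqref{dyson} at time $s=\phi x^2$, shifted by $-bx^2$. Levels move by one spacing
when $\phi x^2\sim1/N$, so the range of $x$ extends beyond the microscopic scale.

\begin{theorem}\label{thm:eq}
There are $c>0$ and $N_0$ such that, if $N\ge N_0$ and (a)--(c) hold with
$\gamma\ge N^{-c}$, then
\begin{equation}
\Big|\,\E\,\cC(H,\dots,H)-\E\prod_{\alpha=1}^n\Tr f_\alpha(NZ/\pi)\Big|\le N^{-c}.
\end{equation}
\end{theorem}

Here are three situations in which (b) and (c) are easy to check.

(i) Let $H_0$ be any bounded matrix and $1/(KN)\le s_{ij}\le N^{-\epsilon}$. Then (c)
holds with $\gamma=1/K$. Since $\im M=M\diag(Sv)M^*$, (b) reduces to a lower bound on
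$\rho$.

(ii) Let $S$ have unit row sums and let $H_0$ commute with a transitive group of
permutations, as hopping on a Cayley graph does. Then Eq.~\eqref{mde} has a constant
solution. Condition (b) says that the free convolution of the spectral measure of $H_0$
with the semicircle law has density bounded below at $E$. The profile $S$ need not
respect the symmetry.

(iii) Let $V$ be a direct sum of Wigner blocks of size $w\ge N^\epsilon$, with variances
$1/w$. For fixed $|E|<2$, the implicit function theorem in $\ell^\infty$ gives (b) for
every $H_0$ whose norm is below a positive constant. Condition (c) follows from a
spectral gap of the graph on the blocks with weights
$w^{-1}\sum_{i\in I,j\in J}|(H_0)_{ij}|^2$. Here all connections between blocks come
from $H_0$.

Conditions like (c) cannot be omitted. If $H$ splits into two independent blocks and $W$
acts on one of them, the levels of the other do not move. If $H_0=0$ and $S$ is
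bipartite, the spectrum is symmetric about $E=0$.

\emph{A reduction.} It suffices to consider sequences of models with
$\gamma^{-1}\le N^{o(1)}$ and $Nx_\alpha^2\le N^{o(1)}$, and to show that along each of
them the errors are $O(N^{-c'})$ for some $c'>0$. Indeed, if a theorem failed for every
$c=1/k$, we could choose counterexamples of sizes $N_k\to\infty$. They would form such a
sequence, with errors above $N_k^{-1/k}$. From now on we work along such a sequence.

\emph{Notation.} An event holds with high probability if its complement has probability
$O(N^{-k})$ for every $k$. We write $X\prec Y$ if $|X|\le N^aY$ with high probability for
every $a>0$, uniformly in all indices and parameters. Constants $C$, and those in
$O(\cdot)$ and $\asymp$, do not depend on $N$ or $\gamma$. For matrices, $\|\cdot\|$,
$\|\cdot\|_2$ and $\|\cdot\|_{\max}$ are the operator, Hilbert--Schmidt and entrywise
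maximum norms. We identify vectors with diagonal matrices when convenient.

We use two standard bounds. First, $\|V\|\le C$ with high probability, by
Ref.~\cite{BvH} and Gaussian concentration. Second, let $\xi_\nu$ be $O(N^2)$ independent
centered variables with bounded moments, and let $A_\nu$ be fixed Hermitian matrices.
Symmetrization and the Khintchine inequalities~\cite{Tropp} give
\begin{equation}\label{khin}
\Big\|\sum_\nu\xi_\nu A_\nu\Big\|\prec\Big\|\sum_\nu A_\nu^2\Big\|^{1/2},\qquad
\Big\|\sum_\nu\xi_\nu A_\nu\Big\|_2\prec\Big(\sum_\nu\|A_\nu\|_2^2\Big)^{1/2}.
\end{equation}

\section{Calculation of the Resolvent}
\label{sec:res}

Put $r=Sv$ and $D=\diag(r)$. By (a) and (b), $r_i\ge K^{-2}$. Hence
$\|M\|+\|M^{-1}\|\le C$, $v_i\asymp r_i\asymp1$, and
\begin{equation}\label{wardM}
\im M=MDM^*=M^*DM .
\end{equation}
The aim of this section is the following local law.

\begin{proposition}\label{prop:ll}
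Fix $0<\delta\le\epsilon/10$ and let $\psi=N^{-\delta}$. With high probability, the matrix
\begin{equation}
\sG(\theta,\eta,E')=\big(H_0+\sqrt\theta\,V-E'-\eta\diag(Sm)\big)^{-1}
\end{equation}
satisfies $\|\sG-M\|_{\max}\le\psi$ for all parameters with
\begin{equation}\label{range}
N^{-1+3\delta}\le\eta\le\tfrac12,\qquad|\theta+\eta-1|\le N^{-\epsilon},\qquad|E'-E|\le N^{-\epsilon}.
\end{equation}
\end{proposition}

\subsection{The deterministic kernels}

Define $\mathsf L^+_{ij}=M_{ij}M_{ji}$, $\mathsf L^-_{ij}=|M_{ij}|^2$ and, for
$0<t\le3/2$,
\begin{equation}
\Theta^\pm_t=\big(1-(1-t)\mathsf L^\pm S\big)^{-1}\mathsf L^\pm,\qquad
g_t=\min(\gamma^{-3},t^{-1}).
\end{equation}
Then $\partial_t\Theta^\pm_t=-\Theta^\pm_tS\Theta^\pm_t$, and
$\exp(C\int_0^{3/2}g_t\,dt)\le N^{o(1)}$ for every constant $C$.

\begin{lemma}\label{lem:det}
The kernels exist, $\Theta_t^-r=(\Theta_t^-)^Tr=v/t$, and
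\begin{equation}
\|\Theta^+_t\|+\Big\|\Theta^-_t-\frac{vv^T}{t\,(r\cdot v)}\Big\|\le Cg_t .
\end{equation}
\end{lemma}

\begin{proof}
Let $d=\diag(\sqrt{v_i/r_i})$, $\mathbf e=(\sqrt{v_ir_i})_i$, $P=dSd$ and
$L^\pm=d^{-1}\mathsf L^\pm d^{-1}$. Then
$\Theta_t^\pm=d(1-(1-t)L^\pm P)^{-1}L^\pm d$. By Eq.~\eqref{wardM}, the nonnegative
matrices $P$, $L^-$ and $(L^-)^T$ fix $\mathbf e$. Also
$|L^+_{ij}|\le(L^-_{ij}+L^-_{ji})/2$. Schur's test shows that $P$ and $L^\pm$ are
contractions. This gives existence, the identities and the bound $C/t$. The line spanned
by $\mathbf e$ contributes exactly the rank-one term of $\Theta_t^-$.

For the bound $C\gamma^{-3}$ we may take $t\le1$. Let $f$ be a unit vector, with
$f\perp\mathbf e$ in the case $-$, and write $f_i=\mathbf e_ih_i$. We claim that
\begin{equation}\label{forms}
1+P\ge\gamma/C,\qquad \re\langle f,(1-L^\pm)f\rangle+\langle f,(1-P)f\rangle\ge\gamma/C .
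\end{equation}
The first inequality follows from Eq.~\eqref{gap}, because the quadratic form of $1+P$ is
$\frac12\sum v_is_{ij}v_j|h_i+h_j|^2$. In the case $+$, we take absolute values off the
diagonal and use $|m_i|^2-\re m_i^2=2v_i^2$ to get
\[
\re\langle f,L^+f\rangle\le\langle|f|,L^-|f|\rangle-2\sum_iv_ir_i|f_i|^2\le1-1/C .
\]
In the case $-$, the left side of the second inequality equals
\[
\tfrac12\sum_{i,j}\big(r_i|M_{ij}|^2r_j+v_is_{ij}v_j\big)|h_i-h_j|^2 .
\]
Since $[H_0,h]=M^{-1}[h,M]M^{-1}$, we have
$\sum|(H_0)_{ij}|^2|h_i-h_j|^2\le C\sum|M_{ij}|^2|h_i-h_j|^2$. So Eq.~\eqref{gap} and
$f\perp\mathbf e$ give the claim.

Let $\sigma=\|(1-(1-t)L^\pm P)f\|$, and suppose $\sigma\le\gamma$. Then
$(1-t)\|Pf\|\ge1-\sigma$, so $t\le\sigma$ and $\langle f,(1-P^2)f\rangle\le2\sigma$. The
first inequality in Eq.~\eqref{forms} gives
$\|(1-P)f\|^2\le2\langle f,(1-P)f\rangle\le C\sigma/\gamma$. Hence
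$\|(1-L^\pm)f\|\le\sigma+t+\|(1-P)f\|\le C\sqrt{\sigma/\gamma}$. The second inequality now
forces $\sigma\ge\gamma^3/C$.
\end{proof}

\subsection{The flow}

Fix parameters satisfying Eq.~\eqref{range}. By item 2 of the Appendix, we can realize
$\sqrt\theta\,V$ as the final value of $X_u=\sum_\nu\xi_\nu(u)B_\nu$, $0\le u\le\theta$.
The $\xi_\nu(u)$ are independent continuous martingales starting at $0$, with
\begin{equation}\label{rates}
d\langle\xi_\nu\rangle=w_\nu(u)\,du,\qquad0\le w_\nu\le K^4,\qquad\E w_\nu(u)=1 .
\end{equation}
In the Gaussian case they are Brownian motions. Put
\[
t=\eta+\theta-u,\qquad G=\big(H_0+X_u-E'-t\diag(Sm)\big)^{-1},\qquad
\cS_u[Y]=\sum_\nu w_\nu B_\nu YB_\nu .
\]
At $u=0$ we have $\|G-M\|\le CN^{-\epsilon}$, and at $u=\theta$ we have $G=\sG$. It\^o's
formula and the resolvent identity give
\begin{gather}
dG=-G\,dX\,G+G\,\Xi\,G\,du,\qquad\Xi=\cS_u[G]-\diag(Sm),\label{dG}\\
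\im G=tGDG^*=tG^*DG.\label{ward}
\end{gather}

The map $\cS_u$ acts on the diagonal of $Y$ by a symmetric matrix $S(u)$ with independent
entries, $\E S(u)=S$ and $0\le S(u)_{ij}\le Cs_{ij}$. For $i\ne j$, $\cS_u[Y]_{ij}$ is a
bounded multiple of $s_{ij}Y_{ji}$. In particular $\|\cS_u[Y]\|\le C\|Y\|_{\max}$. Since
$\sum_js_{ij}^2\le KN^{-\epsilon}$, Eq.~\eqref{khin} shows that, for each $u$, with high
probability
\begin{equation}\label{good}
\|S(u)-S\|+\|\Xi_0\|\le\psi^2,\qquad\Xi_0=\cS_u[M]-\diag(Sm).
\end{equation}
For the off-diagonal part of $\Xi_0$ we used
$\sum_js_{ij}(|M_{ij}|+|M_{ji}|)\le CN^{-\epsilon/2}$. The set of times at which
Eq.~\eqref{good} fails has expected length $O(N^{-k})$ for every $k$. All drifts below are
bounded by a fixed power of $N$, so these times contribute $O(N^{-k})$ to their integrals,
in every moment. We omit this contribution and assume Eq.~\eqref{good} whenever we
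estimate a drift.

Let $J$ multiply the entry $Y_{ij}$ by $J_{ij}$, where $J_{ii}=1$ and
$J_{ij}=\sqrt{s_{ij}}$ for $i\ne j$. Write $\|Y\|_S=\|J[Y]\|_2$. We have
$\sum_jJ_{ij}^2\le C$. Moreover $\cS_u=J\hat\cS_uJ$, where $\hat\cS_u$ is bounded for
$\|\cdot\|_2$, equals $S(u)$ on diagonal matrices, and preserves the off-diagonal ones.

For each of the four pairs $(G_1,G_2)\in\{G,G^*\}^2$, define an operator on matrices by
\begin{equation}
T[A]=J\big[G_1\,J[A]\,G_2\big].
\end{equation}
Its norm is taken with respect to $\|\cdot\|_2$. We compare it with $\Theta=\Theta_t^+$ for
$(G,G)$ and with $\Theta=\Theta_t^-$ for $(G,G^*)$, both extended by zero to off-diagonal
matrices. For $(G^*,G^*)$ and $(G^*,G)$, both $T$ and $\Theta$ are the respective adjoints.
Set $\chi=1$ for the two mixed pairs and $\chi=0$ for the other two.

Let $u_*$ be the first time at which
\begin{equation}\label{stop}
\|G-M\|_{\max}\ge\psi\qquad\text{or}\qquad t\,\|T-\Theta\|\ge\psi^{1/2}\ \text{ for some pair},
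\end{equation}
and $u_*=\theta$ if there is no such time. Initially $\|T-\Theta\|\le CN^{-\epsilon/2}$,
because $J$ differs from the projection on the diagonal by $O(N^{-\epsilon/2})$. All
estimates in the rest of this section are for $u\le u_*$. There Eq.~\eqref{ward} and
$\Xi=\cS_u[G-M]+\Xi_0$ give
\begin{equation}\label{apriori}
\|G\|+\|Ge_i\|^2+\|G^*e_i\|^2\le\frac Ct,\qquad\|\Xi\|\le C\psi,\qquad
\tau:=\max_{i,k}\sum_ls_{kl}\big(|G_{il}|^2+|G_{li}|^2\big)\le C\psi^2 .
\end{equation}

Define
\[
\ell(Y)=\frac{\Tr DY}{r\cdot v},\qquad\cK[Y]=G_1\big(\cS_u[Y]-\chi\,\ell(Y)D\big)G_2 .
\]
For a constant matrix $A$, the product $Y=G_1AG_2$ obeys
\begin{equation}\label{dY}
dY=-\sum_\nu Y^\nu\,d\xi_\nu+\Big(\cE+\cK[Y]+\chi\,\ell(Y)\frac{\im G}t\Big)du .
\end{equation}
Here $Y^\nu=G_1B_\nu Y+YB_\nu G_2$ and $\cE=G_1\Xi_1Y+Y\Xi_2G_2$, where $\Xi_a$ is $\Xi$
or $\Xi^*$ according to $G_a$. The last two terms in Eq.~\eqref{dY} add up to the It\^o
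term $G_1\cS_u[Y]G_2$. We have
$\sum_\nu|(G_1B_\nu Y)_{ij}|^2\le2\sum_{k,l}s_{kl}|(G_1)_{ik}|^2|Y_{lj}|^2\le2\tau\|Ye_j\|^2$.
With Eq.~\eqref{apriori}, this gives
\begin{align}
\sum_\nu|Y^\nu_{ij}|^2+t\,|\cE_{ij}|^2&\le C\psi^2\big(\|Ye_j\|^2+\|Y^*e_i\|^2\big),\label{err1}\\
\sum_\nu\|Y^\nu\|_S^2+t\,\|\cE\|_S^2&\le C\psi^2\|Y\|_2^2 .\label{err2}
\end{align}
The operator $\cK$ satisfies
\begin{equation}\label{K}
\|\cK[Y]\|_{\max}\le\frac Ct\min\big(\|Y\|_{\max},\|Y\|_S\big),\qquad
\|\cK[Y]\|_S\le Ck_t\|Y\|_S,\qquad k_t=g_t+\frac{\psi^{1/2}}t .
\end{equation}
The first bound holds because $\|\cS_u[Y]-\chi\ell(Y)D\|$ is at most $C$ times either norm
of $Y$. For the second, write
$J\cK=T\big(\hat\cS_u-\chi\,rr^T/(r\cdot v)\big)J$. Replace $T$ by $\Theta$ and then $S(u)$
by $S$, at a cost $C\psi^{1/2}/t$. Then apply Lemma~\ref{lem:det}. The rank-one term drops
out, since $v^T\big(S-rr^T/(r\cdot v)\big)=0$.

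Gronwall's inequality with the first bound alone would lose a factor $\eta^{-C}$. The two
bounds together lose almost nothing.

\begin{lemma}\label{lem:iter}
If a bounded $Y$ satisfies $Y_u=F_u+\int_0^u\cK[Y]\,du'$ on $[0,u_*]$, then
$\sup_u\|Y_u\|_{\max}\le N^{o(1)}\sup_u\|F_u\|_{\max}$.
\end{lemma}

\begin{proof}
Fix $0<a<\delta$. While $t\ge N^{-a}$, Gronwall's inequality costs a factor $CN^{Ca}$.
Restart the equation at $t=N^{-a}$. From then on $Ck_t\le N^{-a/2}/t$. We iterate the
equation and use Eq.~\eqref{K}, $\|F\|_S\le C\sqrt N\|F\|_{\max}$ and
$\int du/t\le\log N$. The $j$th iterate then has maximum norm at most
\[
\frac{(\log N)^j}{j!}\min\big(C^j,\;C\sqrt N\,N^{-a(j-1)/2}\big)
\]
times that of the inhomogeneous term. Use the first alternative for $j\le2+1/a$ and the
second for larger $j$. The sum is bounded by a power of $\log N$. Since $a$ is arbitrary,
the lemma follows.
\end{proof}

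\subsection{Proof of Proposition \ref{prop:ll}}

We improve both bounds in Eq.~\eqref{stop}. Martingales are estimated by item 3 of the
Appendix.

\emph{Step 1.} Take a mixed pair and $A=\diag(s_{k1},\dots,s_{kN})$. The diagonal entries
of these $Y$ are the sums defining $\tau$. Writing $G=M+(G-M)$ gives
$\|A^{1/2}(\im G)A^{1/2}\|\le C\psi$. By Eq.~\eqref{ward},
\[
\|Ye_j\|^2\le\frac Ct\,\|A^{1/2}(\im G)A^{1/2}\|\,\|A^{1/2}G_2e_j\|^2\le\frac{C\psi^3}t ,
\]
and likewise for $Y^*$. By Eq.~\eqref{err1}, the entries of the martingale and of
$\int\cE\,du$ in Eq.~\eqref{dY} are $\prec\psi^{5/2}$. Next,
\begin{equation}\label{ell}
\ell(Y)=\frac{\Tr(A\im G)}{t\,(r\cdot v)}
\end{equation}
for both mixed pairs. This is $O(1/(Nt))$, so the last term of Eq.~\eqref{dY} integrates to
$O(1/(N\eta))=O(\psi^3)$. Initially $\|Y\|\le CN^{-\epsilon}$. Lemma~\ref{lem:iter} gives
$\sup_{u\le u_*}\tau\prec\psi^{5/2}$.

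\emph{Step 2.} With the pair $(G,G)$, Eq.~\eqref{dG} reads
$d(G-M)=-G\,dX\,G+\big(G\Xi_0G+\cK[G-M]\big)du$. Each entry of the martingale has quadratic
variation at most $C\int\tau\,du/t\prec\psi^{5/2}$. The entries of $\int G\Xi_0G\,du$ are
$\prec\psi^2$. Lemma~\ref{lem:iter} gives
\begin{equation}\label{impr}
\sup_{u\le u_*}\|G-M\|_{\max}\prec\psi^{5/4}.
\end{equation}

\emph{Step 3.} Let $\|A\|_2=1$ and $Y=G_1J[A]G_2$. The rows of $G^*G$ and $GG^*$ have
squared norm at most $Ct^{-3}$. By the Cauchy--Schwarz inequality,
\[
\|Y\|_2^2=\sum_{i,j,k,l}\big[\bar A_{ij}(G_1^*G_1)_{ik}J_{kl}\big]
\big[A_{kl}(G_2G_2^*)_{lj}J_{ij}\big]\le Ct^{-3}.
\]
Equations~\eqref{dY} and \eqref{err2} therefore give, in operator norm,
\[
dT=-\sum_\nu T^\nu d\xi_\nu+\big(T\hat\cS_uT+O(\psi t^{-2})\big)du,\qquad
\Big\|\sum_\nu(T^\nu)^*T^\nu\Big\|\le C\psi^2t^{-3}.
\]
The adjoint pair gives the same bound for $\sum_\nu T^\nu(T^\nu)^*$. We apply the matrix
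martingale inequality up to each dyadic value of $t$. It shows that the martingale is
$\prec\psi/t$, simultaneously for all $u\le u_*$.

Put $\Delta=T-\Theta$. By Eqs.~\eqref{good} and \eqref{stop},
\[
T\hat\cS_uT-\Theta S\Theta=\Delta S\Theta+\Theta S\Delta+O(\psi t^{-2}).
\]
For a mixed pair, Eq.~\eqref{ward} and Lemma~\ref{lem:det} give
$\Delta r=\Delta^*r=(J[\im G]-v)/t$. This has norm at most $C\sqrt N\psi/t$ by
Eqs.~\eqref{stop} and \eqref{apriori}. Since $Sv=r$, the rank-one part of $\Theta$
contributes only $O(\psi t^{-2})$. For every pair, the drift of $\Delta$ thus has norm at
most $Cg_t\|\Delta\|+C\psi t^{-2}$. Gronwall's inequality yields
$\sup_{u\le u_*}t\|\Delta\|\prec\psi$.

By continuity, $u_*=\theta$ with high probability, and Eq.~\eqref{impr} applies to $\sG$.
When $\|V\|\le C$, the matrix $\sG$ is $CN^2$-Lipschitz in its parameters. A union bound
over a net completes the proof. \qed

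\section{Calculation of the Overlaps}
\label{sec:over}

We next show that, on the levels near $E$, any observable acts nearly as a multiple of one
fixed matrix.

\begin{proposition}\label{prop:eth}
Fix $\delta$ and parameters as in Proposition~\ref{prop:ll}, and a deterministic Hermitian
matrix $A$. There are a real random variable $\zeta$ and an event $\Omega$ of high
probability such that $A'=A-\zeta D$ satisfies
\begin{equation}
\E\,1_\Omega\Big[\Tr\big(A'\,\im\sG\;A'\,\im\sG\big)
+\frac{|\Tr(A'\im\sG)|^2}{N\eta}\Big]\prec\|A\|_2^2 .
\end{equation}
\end{proposition}

\begin{proof}
Normalize $\|A\|_2=1$ and take $\Omega=\{u_*=\theta\}$. Along the flow define
\[
A_u=A-\zeta_uD,\qquad\dot\zeta_u=\frac{\Tr(A_u\im G)}{t\,(r\cdot v)},\qquad\zeta_0=0 .
\]
We have $|\zeta_u|\le K^2$, since $\dot\zeta_u$ and $\zeta_u$ have opposite signs beyond
that value. Let
\[
\Phi_u=\Tr(A_u\,\im G\;A_u\,\im G)\ge0,\qquad y_u=\sum_{\rm pairs}\|G_1A_uG_2\|_S .
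\]
By Eq.~\eqref{ward}, $\|G_1A_uG_2\|_2^2\le C\Phi_u/t^2$. By Eq.~\eqref{ell},
\begin{equation}\label{zdot}
|\dot\zeta_u|=|\ell(GA_uG^*)|\le Cy_u/\sqrt N .
\end{equation}
Set $\bar y_u^2=\E[y_u^2;u\le u_*]$ and $\Sigma^2=\sup_u\E[\Phi_u;u\le u_*]<\infty$.

The matrix $Y=G_1A_uG_2$ obeys Eq.~\eqref{dY} with the extra drift $-\dot\zeta_uG_1DG_2$.
For a mixed pair this cancels the last term of Eq.~\eqref{dY} exactly. For the other pairs
its $S$-norm is $|\dot\zeta_u|\,\|Tr\|_2\le Ck_ty_u$. We apply Eqs.~\eqref{err2} and
\eqref{K}, the It\^o isometry and Minkowski's inequality, and obtain
\[
\bar y_u\le C+C\psi\,\Sigma\,t^{-1/2}+C\int_0^uk_{t(u')}\,\bar y_{u'}\,du' .
\]
Hence $\bar y_u\prec1+\psi\Sigma t^{-1/2}$.

The drift of $\Phi_u$ has three parts. The term $G\Xi G$ in Eq.~\eqref{dG} contributes at
most $2|\Tr(G\Xi GQ)|$, where $Q=A_u(\im G)A_u\ge0$, and
\[
|\Tr(G\Xi GQ)|\le\|\Xi\|\,\|Q^{1/2}G\|_2\,\|GQ^{1/2}\|_2\le C\psi\,\Phi_u/t .
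\]
The covariation of the two factors $\im G$ is a linear combination of the four terms
$\Tr\big(\cS_u[G_1A_uG_2]\,G_2A_uG_1\big)$, each of which is $O(y_u^2)$. Finally, the
motion of $\zeta_u$ contributes
\[
2\,|\dot\zeta_u|\,\big|\Tr(D\,\im G\;A_u\,\im G)\big|\le Cy_u\sqrt{\Phi_u/t},
\]
by the Cauchy--Schwarz inequality and $\Tr(D\im G\,D\im G)\le CN/t$. Since $\Phi_0\le C$,
taking the expectation of $\Phi_{u\wedge u_*}$ gives
\[
\Sigma^2\le C+C\int_0^\theta\Big(\frac{\psi\Sigma^2}t+\bar y_u^2+\frac{\bar y_u\Sigma}{\sqrt t}\Big)du
\prec1+\Sigma+\psi\Sigma^2 .
\]
Thus $\Sigma\prec1$ and $\bar y_\theta\prec\eta^{-1/2}$. Take $\zeta=\zeta_\theta$. By
Eq.~\eqref{zdot}, $|\Tr(A'\im\sG)|\le C\eta\sqrt N\,y_\theta$, which completes the proof.
\end{proof}

We now pass to the scale of one level spacing. For $1-N^{-1/2}\le\theta\le1$ let
\[
H_\theta=H_0+\sqrt\theta\,V,\qquad R=\big(|H_\theta-E|+N^{-1}\big)^{-1/2}.
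\]
A \emph{weight} is a deterministic real vector $a$ with $\|a\|_1\le C$ and
$\|a\|_\infty\le CN^{-\epsilon}$. It is \emph{centered} if $a\cdot p=0$. The rows of a
profile are weights. If $a$ is a weight, then $a-(a\cdot p)\mathbf 1$ is a centered weight.

\begin{lemma}\label{lem:R}
We have $\|R^2\|_{\max}\prec1$. For every centered weight $a$ and $A=\diag(a)$, we have
$\E\|RAR\|_2\prec N^{-\epsilon/40}$.
\end{lemma}

\begin{proof}
Let $N^{-1+3\delta}\le y\le1/2$ and $|E'-E|\le N^{-\epsilon}$. When $\|V\|\le C$, item 4 of
the Appendix gives, as quadratic forms,
\begin{equation}\label{compare}
\frac{y}{(H_\theta-E')^2+y^2}\asymp\im\sG\big(\theta(1-y),y,E'\big).
\end{equation}
Proposition~\ref{prop:ll} applies to the right side. Denote the left side at $E'=E$ by
$I_y$. Then $R^2\le C\sum_yI_y$, summed over $y=2^k/N\le1/2$, $k\ge0$. Also
$I_y\le(y'/y)I_{y'}$ for $y\le y'$. Hence $(R^2)_{ii}\prec N^{3\delta}$ for every small
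$\delta$, which is the first claim.

Now take $\delta=\epsilon/20$, $\psi=N^{-\delta}$, $\eta=N^{-1+3\delta}$ and
$\sG=\sG(\theta,\eta,E)$. Let $\Pi$ be the spectral projection of $H_\theta$ on
$[E-\eta,E+\eta]$. We have $R^2(1-\Pi)\le C\sum_{y\ge\eta}I_y$. For $y\ge\eta$,
Eq.~\eqref{compare} gives
$\||A|^{1/2}I_y|A|^{1/2}\|\le C(\|a\|_\infty+\psi\|a\|_1)$ with high probability. Therefore
\[
\|RAR(1-\Pi)\|_2\le\big\|R|A|^{1/2}\big\|_2\,\big\||A|^{1/2}R(1-\Pi)\big\|\prec\psi^{1/2}.
\]
It remains to bound $\Pi RAR\Pi$. Write $A=A'+\zeta D$ as in Proposition~\ref{prop:eth},
and note that $\|A\|_2\le C\psi^{10}$. By item 4 of the Appendix,
$\Pi R^2\le CN\eta\im\sG$. Hence
\[
\E\,1_\Omega\|\Pi RA'R\Pi\|_2\prec N\eta\,\psi^{10}=\psi^7 .
\]
Next, $\zeta\Tr(D\im\sG)=\Tr(A\im\sG)-\Tr(A'\im\sG)$. On $\Omega$ the trace on the left is
of order $N$, and $\Tr(A\im\sG)=O(\psi)$ because $a\cdot v=0$. So
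$\E\,1_\Omega N|\zeta|\prec\psi$. Also $\|RDR\|_2\le C\Tr R^2\prec N$. On the exceptional
events we use $\|RAR\|_2\le CN$. Since $\psi^{1/2}=N^{-\epsilon/40}$, the lemma follows.
\end{proof}

These bounds survive the perturbations in Theorem~\ref{thm:dyn}. Put
\[
\kappa=\frac{\epsilon}{1000(2n+7)},\qquad t_*=N^{-1+\kappa},\qquad\eta_1=N^{-1+2\kappa},\qquad
q(z)=1+\frac1{N|\im z|}.
\]
From here on, $G,G_1,G_2$ denote resolvents of the form
\begin{equation}\label{adm}
(H_\theta+c_2W+c_3Z+c_0-z)^{-1},\qquad c_2^2+c_3^2+|c_0|\le Ct_*,\quad|z-E|\le\eta_1,\quad\im z\ne0 .
\end{equation}
They share the same $\theta$. The deterministic real coefficients and the points $z$ may
differ.

\begin{lemma}\label{lem:micro}
We have $\|G\|_{\max}\prec N^{2\kappa}q(z)$, simultaneously for all $z$. This bound persists
if any one $\xi_\nu$ of $V$, $W$ or $Z$ is replaced by a number of smaller modulus. For a
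centered weight $a$ and $A=\diag(a)$,
\begin{equation}\label{Q}
\E\|G_1AG_2\|_{\max}\prec N^{4\kappa-\epsilon/40}q(z_1)q(z_2),\qquad
\E\,|\Tr AG-a\cdot m|\prec N^{2\kappa-\epsilon/160}q(z).
\end{equation}
\end{lemma}

\begin{proof}
Let $R_1=(|H_\theta-E|+\eta_1)^{-1/2}$. For the matrices $B_\nu$ of $W$ or $Z$ we have
$\|\sum_\nu(R_1B_\nu R_1)^2\|\le C\eta_1^{-1}\|R_1^2\|_{\max}\prec\eta_1^{-1}$. Applying
Eq.~\eqref{khin} with $V$ fixed gives $\|R_1(c_2W+c_3Z+c_0)R_1\|\prec N^{-\kappa/2}$. The
inverse of $R_1(H_\theta-E-\ii\eta_1)R_1$ has norm at most $\sqrt2$. So, with high
probability, the resolvent $\hat G$ at $E+\ii\eta_1$ equals $R_1U_1R_1$ with $\|U_1\|\le2$.
With $z'=z-E-\ii\eta_1$ we have
\begin{equation}\label{second}
G=\hat G+\hat G\,(z'+z'^2G)\,\hat G .
\end{equation}
Since $\|R_1\|^2\le1/\eta_1$ and $\|R^{-1}R_1\|\le1$, it follows that
\begin{equation}\label{RUR}
G=RUR,\qquad\|U\|\le CN^{2\kappa}q(z).
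\end{equation}
Lemma~\ref{lem:R} now gives the bound on $\|G\|_{\max}$ and the first estimate in
Eq.~\eqref{Q}. On exceptional events we use $\|G\|\le Nq(z)$.

Replacing one $\xi_\nu$ changes at most two matrix entries, by amounts
$\prec N^{-\epsilon/2}$. By the resolvent identity, $\|\hat G\|_{\max}\prec1$ still holds.
The rows and columns of $\hat G$ then have squared norm $\prec1/\eta_1$, and
Eq.~\eqref{second} gives the same bound on $\|G\|_{\max}$.

For the second estimate in Eq.~\eqref{Q}, take $\delta=\epsilon/160$,
$\eta=N^{-1+3\delta}$ and $\sG=\sG(\theta,\eta,E)$. Proposition~\ref{prop:ll} gives
$\Tr A\sG-a\cdot m\prec N^{-\delta}$. By item 4 of the Appendix, $\sG=RU'R$ with
$\|U'\|\le C$. Hence
\[
|\Tr A(G-\sG)|\le C\|U\|\,\|RAR\|_2\,\big\|R(\sG^{-1}-G^{-1})R\big\|_2 .
\]
Here $\sG^{-1}-G^{-1}$ equals $-c_2W-c_3Z$ plus a matrix of norm $O(\eta)$. By
Eq.~\eqref{khin} and $\|R^2\|_{\max}\prec1$, the last factor is
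$\prec\sqrt{Nt_*}+N\eta\le2N^{3\delta}$. Since $3\delta-\epsilon/40=-\epsilon/160$, the
estimate follows.
\end{proof}

\section{Calculation of the Correlators}
\label{sec:corr}

The single parameter arises as follows. Let $S'$ be any profile, and let $\phi'$, $b'$ be
given by Eq.~\eqref{phi}. Write $\simeq$ for equality up to an error whose mean modulus is
$\prec N^{1+4\kappa-\epsilon/160}q(z_1)q(z_2)$, with $z_1=z_2$ if there is only one
resolvent. We claim that
\begin{align}
\sum_{i,j}s'_{ij}(G_1)_{ij}(G_2)_{ji}&\simeq\frac{\phi'}N\Tr G_1G_2,\label{C1}\\
\sum_{i,j}s'_{ij}G_{ii}G_{jj}&\simeq\frac{\phi'}N(\Tr G)^2+2b'\Tr G+m^\circ\cdot S'm^\circ.\label{C2}
\end{align}

The left side of Eq.~\eqref{C1} is $\sum_i(G_1A_iG_2)_{ii}$, where $A_i$ is the $i$th row
of $S'$ viewed as a diagonal matrix. By Eq.~\eqref{Q}, we may replace $A_i$ by the scalar
$(S'p)_i$. The result is $\sum_j(G_2\diag(S'p)G_1)_{jj}$. The vector $S'p$ is again a
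weight, so it may be replaced by $p\cdot S'p=\phi'/N$. This proves Eq.~\eqref{C1}.

For Eq.~\eqref{C2}, let $\mathbf g$ be the diagonal of $G$ and
$\hat{\mathbf g}=p\Tr G+m^\circ$. If $a$ is the centered version of the $i$th row of $S'$,
then $(S'(\mathbf g-\hat{\mathbf g}))_i=\Tr AG-a\cdot m$. The right side of Eq.~\eqref{C2}
is $\hat{\mathbf g}\cdot S'\hat{\mathbf g}$. It differs from the left side by
$(\mathbf g+\hat{\mathbf g})\cdot S'(\mathbf g-\hat{\mathbf g})$, and
Lemma~\ref{lem:micro} bounds this difference.

In terms of the matrices $B_\nu$ of $S'$, these relations become
\begin{align}
\sum_\nu\Tr(G_1B_\nu)\Tr(G_2B_\nu)&\simeq\frac{2\phi'}{\beta N}\Tr G_1G_2,\label{C3}\\
\sum_\nu\Tr(GB_\nu GB_\nu)&\simeq\frac{\phi'}N\Big[(\Tr G)^2+\Big(\frac2\beta-1\Big)\Tr G^2\Big]
+2b'\Tr G+m^\circ\cdot S'm^\circ.\label{C4}
\end{align}
We used that the resolvents are symmetric for $\beta=1$, and that the diagonal variances
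contribute within the error because $\sum_is'_{ii}\le N^{1-\epsilon}$. For the same reason
we may use $s'_{ij}\equiv1/N$ for $Z$, which gives $\phi'=1$ and $b'=0$.

Let $(V_1,V_2,V_3)=(V,W,Z)$, with rates $\phi_k$ and shifts $b_k$. Consider smooth paths
\[
H^\alpha(s)=H_0+c_0^\alpha(s)+\sum_{k=1}^3c_k^\alpha(s)V_k,\qquad0\le s\le\pi/2 .
\]
We require that $c_1^\alpha=\sqrt{\theta(s)}$ with $1-t_*\le\theta\le1$, that
$|\dot c^\alpha_1|+|c_0^\alpha|\le Ct_*$, and that
$|c_k^\alpha|+|\dot c_k^\alpha|\le C\sqrt{t_*}$ for $k=2,3$. The resolvents $G^\alpha(z)$ of
$H^\alpha(s)$ are then of the form \eqref{adm}.

Let $\cC_\alpha$ be the product $\cC$ without its factor $\alpha$. Let
$\cC_{\alpha\alpha'}$ omit the factors $\alpha$ and $\alpha'$, with $\cC_{\alpha\alpha}=0$.
Each factor is at most $CN^{-1}\im\Tr G^\alpha(E+\ii/N)\prec N^{2\kappa}$ in modulus. The
Helffer--Sj\"ostrand formula, with an almost analytic extension of order three, gives
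\[
P^\alpha:=N\rho\,f_\alpha'\big(N\rho(H^\alpha-E)\big)=\int G^\alpha(z)\,\mu_\alpha(dz).
\]
The complex measure $\mu_\alpha$ is supported in $|z-E|\le C/N$, has total mass zero, and
satisfies $\int q^3\,d|\mu_\alpha|\le C$. Differentiating along the path,
\begin{equation}\label{deriv}
\frac d{ds}\E\,\cC=\sum_\alpha\dot c_0^\alpha\,\E[\cC_\alpha\Tr P^\alpha]
+\sum_{\alpha,k}\dot c_k^\alpha\,\E[\cC_\alpha\Tr P^\alpha V_k].
\end{equation}

Insert $V_k=\sum_\nu\xi_\nu B_\nu$ and view $F=\cC_\alpha\Tr P^\alpha B_\nu$ as a function
of $\xi_\nu$. Taylor expansion at $0$ gives
\[
\big|\E[\xi_\nu F]-\E F'\big|\le C\,\E\Big[(1+|\xi_\nu|^3)\sup_{|y|\le|\xi_\nu|}|F''(y)|\Big].
\]
Each term of $F''$ contains three resolvents and three factors $B_\nu$, and
$\sum_\nu\|B_\nu\|^3\le CN^{1-\epsilon/2}$. By Lemma~\ref{lem:micro}, these remainders
contribute $\prec t_*N^{1-\epsilon/2}N^{(2n+6)\kappa}$ to Eq.~\eqref{deriv}. The main terms
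are
\[
\sum_\nu F'=\sum_{\alpha'}c_k^{\alpha'}\cC_{\alpha\alpha'}\sum_\nu\Tr(P^\alpha B_\nu)\Tr(P^{\alpha'}B_\nu)
-c_k^\alpha\,\cC_\alpha\int\sum_\nu\Tr(G^\alpha B_\nu G^\alpha B_\nu)\,\mu_\alpha(dz).
\]
We apply Eqs.~\eqref{C3} and \eqref{C4}. The constant in Eq.~\eqref{C4} drops out because
$\mu_\alpha$ has mass zero. Define
\[
Q_{\alpha\alpha'}=\frac2{\beta N}\E\big[\cC_{\alpha\alpha'}\Tr P^\alpha P^{\alpha'}\big]
-\frac{\delta_{\alpha\alpha'}}N\,\E\Big[\cC_\alpha\int\Big((\Tr G^\alpha)^2
+\Big(\frac2\beta-1\Big)\Tr(G^\alpha)^2\Big)\mu_\alpha(dz)\Big],
\]
which does not depend on $k$. Since $|\dot c_k^\alpha c_k^{\alpha'}|\le Ct_*$, the total
error is $\prec N^{(2n+7)\kappa-\epsilon/160}$. By the choice of $\kappa$,
\begin{equation}\label{master}
\frac d{ds}\E\,\cC=\sum_\alpha\E[\cC_\alpha\Tr P^\alpha]\Big(\dot c_0^\alpha-2\sum_kb_kc_k^\alpha\dot c_k^\alpha\Big)
+\sum_{\alpha,\alpha'}Q_{\alpha\alpha'}\sum_k\phi_k\dot c_k^\alpha c_k^{\alpha'}+O(N^{-\epsilon/200}).
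\end{equation}
If $\dot c_1^\alpha=0$, no expansion in the entries of $V$ is made. Equation~\eqref{master}
then also holds for conditional expectations given $V$, with an error of mean modulus
$O(N^{-\epsilon/200})$.

\begin{proof}[Proof of Theorem~\ref{thm:dyn}]
Choose
\[
c_1^\alpha=1,\qquad c_2^\alpha=x_\alpha\cos s,\qquad c_3^\alpha=x_\alpha\sqrt\phi\,\sin s,\qquad
c_0^\alpha=-b\,x_\alpha^2\sin^2s .
\]
The path is allowed because $\phi$ and $b$ are bounded and $x_\alpha^2\le t_*$. Both main
terms in Eq.~\eqref{master} vanish identically. Integrating its conditional form over
$0\le s\le\pi/2$ proves the theorem.
\end{proof}

\section{Equilibrium Case}
\label{sec:eq}

To prove Theorem~\ref{thm:eq}, we exchange a small part of $V$ itself for a standard
Gaussian matrix. Note that $\phi_1=\phi(S)\asymp1$. For all $\alpha$ take
\[
c_1=\sqrt{1-t_*\sin^2s},\qquad c_2=0,\qquad c_3=\sqrt{\phi_1t_*}\,\sin s,\qquad
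c_0=-b_1t_*\sin^2s .
\]
Again both main terms in Eq.~\eqref{master} vanish. Up to an error $O(N^{-\epsilon/200})$
in $\E\,\cC$, we may therefore replace $H-E$ by
\[
B+\sqrt{\phi_1t_*}\,Z,\qquad B=H_\theta-E-b_1t_*,\qquad\theta=1-t_* .
\]

We use the following case of Theorem 2.2 of Landon, Sosoe and Yau~\cite{LSY}. It is stated
there for $\beta=1$, and the remark following it covers $\beta=2$. Let $B$ be a
deterministic Hermitian matrix of bounded norm, with
\begin{equation}\label{reg}
N^{-1}\im\Tr(B-z)^{-1}\asymp1\qquad\text{for }|\re z|\le N^{-1/4},\quad N^{-1+\kappa/2}\le\im z\le10 .
\end{equation}
Let $s\asymp t_*$. For $y>0$ let $w(y)$ be the unique solution in the upper half-plane of
\begin{equation}\label{fc}
w=N^{-1}\Tr(B-\ii y-sw)^{-1},
\end{equation}
and put $\rho_B=\pi^{-1}\lim_{y\downarrow0}\im w(y)$. Then the correlation functions of
$N\rho_B(B+\sqrt sZ)$ and of $NZ/\pi$, tested against a smooth function of compact support,
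differ by $O(N^{-c'})$ for some $c'>0$.

For our $B$, Eq.~\eqref{reg} holds with high probability, by Eq.~\eqref{compare} and
Proposition~\ref{prop:ll} with $\delta=\kappa/6$. The range $1/2\le\im z\le10$ is immediate
from $\|B\|\le C$. It remains to show that $\rho_B$ is close to $\rho$.

Let $s=\phi_1t_*$ and $\bar m=N^{-1}\sum_im_i$, so that $\im\bar m=\pi\rho$. Let
$\omega=p\cdot Sm$, which satisfies $\im\omega\asymp|\omega|\asymp1$, and put
$A=N^{-1}(\diag(Sm)-\omega)$. The real and imaginary parts of $A$ are centered weights. By
Lemma~\ref{lem:R}, $\|RAR\|_2\le N^{-\epsilon/100}$ outside an event of probability
$N^{-\epsilon/100}$. This event contributes $\prec N^{2n\kappa-\epsilon/100}$ to
$\E\,\cC$, and we discard it.

Suppose $|w-\bar m|\le\pi\rho/2$ and $0<y\le t_*$. The point $z=E+b_1t_*+\ii y+sw$ can be
written as $E'+\eta\omega$, with $\eta\asymp t_*$ and real $E'=E+O(t_*)$. With
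$\sG=\sG(\theta,\eta,E')$,
\[
\sG-(H_\theta-z)^{-1}=N\eta\;\sG A\,(H_\theta-z)^{-1}.
\]
By item 4 of the Appendix, both resolvents have the form $RUR$ with $\|U\|\le C$. So the
entries of the right side are $\prec N^{\kappa-\epsilon/100}$. Now apply
Proposition~\ref{prop:ll} with $\delta=\kappa/4$. It shows that the right side of
Eq.~\eqref{fc} maps the disc $|w-\bar m|\le\pi\rho/2$ into the disc
$|w-\bar m|\le2N^{-\kappa/4}$. This map has a fixed point, which must be $w(y)$. Hence
$|\rho_B-\rho|\le N^{-\kappa/4}$.

The expectation of a product of linear statistics is a finite sum of tested correlation
functions, so the quoted theorem applies to it conditionally on $V$. Replacing $\rho_B$ by
$\rho$ changes the product by at most $CN^{-\kappa/4}$ times the $n$th power of the number
of eigenvalues in $[-C/N,C/N]$. By the same theorem, this power has bounded conditional
mean. This proves Theorem~\ref{thm:eq}. \qed

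\section{Conclusion}

Under (a)--(c) with $\gamma\ge N^{-c}$, and for strengths up to $N^{-1/2+c}$, a structured
perturbation moves the levels of $H_0+V$ near $E$ as a standard Gaussian one does, apart
from a deterministic shift. This holds for parametric correlators of every fixed order. The
variances combine into the single rate $\phi$ of Eq.~\eqref{phi}. If the local density of
states is uniform, $\phi$ is the mean row sum of the variances. Otherwise it can depend on
$H_0$ and on the energy, so it is not a function of the perturbing ensemble alone.

Several questions remain open. Our exponent $c$ is not explicit, and we do not reach the
smallest gaps for which universality is expected. The bound $N^{-\epsilon}$ on individual
variances excludes diagonal disorder of order one. Discrete entry distributions are allowed
for $W$ but not for $V$. Finally, (b) excludes spectral edges and the initial stage of a
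crossover from Poisson statistics.

\appendix
\section{Auxiliary Facts}

\emph{1. Polynomial densities.} Let $h$ be the increasing map that sends a standard normal
variable to one with density proportional to $e^{-Q}$. It is continuously differentiable.
Equality of the two tail probabilities gives $Q(h(x))\sim x^2/2$ as $x\to\infty$.
Differentiating the logarithm of that equality gives $h'(x)\sim x/Q'(h(x))$. Since
$\sqrt Q/Q'$ is bounded at infinity and $h$ is odd, $h'$ is bounded.

\emph{2. Martingale representation.} We use the construction of Bass~\cite{Bass}. Let
$\mathsf b$ be a Brownian motion and $\xi=h(\mathsf b_1)$, with $0\le h'\le K$, $\E\xi=0$
and $\E\xi^2=1$. Then
\[
\E[\xi|\mathsf b_s]=\int_0^s\sigma_{s'}\,d\mathsf b_{s'},\qquad
\sigma_s=\E[h'(\mathsf b_1)|\mathsf b_s]\in[0,K].
\]
Since $1=\int_0^1\E\sigma_s^2\,ds\le K\,\E h'(\mathsf b_1)$, Jensen's inequality gives
$\E\sigma_s^2\ge K^{-2}$. Use the variance $\int_0^s\E\sigma_{s'}^2\,ds'$ as a new
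deterministic time. The quadratic variation then grows at the rate $\sigma^2/\E\sigma^2$,
which has mean one and is at most $K^4$. Multiplying time by $\theta$ and the martingale by
$\sqrt\theta$ gives Eq.~\eqref{rates}.

\emph{3. Martingale bounds.} Let $\mathcal M$ be a continuous martingale starting at $0$.
In the real scalar case we use the usual bound
$\mathbb P(\sup|\mathcal M|\ge\lambda,\langle\mathcal M\rangle\le\sigma^2)\le2e^{-\lambda^2/2\sigma^2}$.
In the $d\times d$ case, let $d\mathcal M=\sum_\nu T^\nu d\xi_\nu$. Suppose that
$\sum_\nu w_\nu(T^\nu)^*T^\nu$ and $\sum_\nu w_\nu T^\nu(T^\nu)^*$ have norms bounded by a
deterministic $\sigma_u^2$, and put $\sigma^2=\int\sigma_u^2\,du$. Then
\[
\mathbb P\big(\sup_u\|\mathcal M_u\|\ge\lambda\big)\le2d\,e^{-\lambda^2/2\sigma^2}.
\]
To see this, let $\mathcal N$ be the Hermitian dilation of $\mathcal M$. For Hermitian $A$
and $B$ one has $\partial_s^2\Tr e^{A+sB}|_{s=0}\le\Tr e^AB^2$. By It\^o's formula,
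$\exp(-\frac{a^2}2\int_0^u\sigma_{u'}^2\,du')\Tr e^{a\mathcal N_u}$ is a supermartingale.
Apply the maximal inequality with $a=\lambda/\sigma^2$.

\emph{4. Matrix-valued spectral parameters.} Let $B$ be Hermitian, $\|\Delta\|\le Cy$,
$\im\Delta\ge y/C$ and $G=(B-\Delta)^{-1}$. Then
\[
\im G\asymp\frac y{B^2+y^2},\qquad\big\|(|B|+y)^{1/2}\,G\,(|B|+y)^{1/2}\big\|\le C .
\]
Indeed, $\|(B-\Delta)^*f\|\ge y\|f\|/C$ for every vector $f$. Together with
$\|\Delta\|\le Cy$, this gives $(B-\Delta)(B-\Delta)^*\asymp B^2+y^2$. The first claim
follows by inverting and using $\im G=G^*(\im\Delta)G$. For the second, put
$\hat G=(B-\ii y)^{-1}$ and $\Delta'=\Delta-\ii y$. Then
$G=\hat G+\hat G(\Delta'+\Delta'G\Delta')\hat G$. The middle factor has norm $O(y)$, and
$\|(|B|+y)^{1/2}\hat G\|\le Cy^{-1/2}$.

\end{document}
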